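# A direct proof of the maximal monotonicity of diagonal subdifferential operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonempty closed convex subset of a Banach space $X$. Let $f:C\times C\to\mathbb R$ vanish on the diagonal, be concave and upper semicontinuous in its first argument, and be convex and lower semicontinuous in its second. Iusem and Svaiter proved that the two diagonal subdifferential operators of $f$ coincide and are maximal monotone, provided that $X$ is reflexive or the cone generated by $C-x^0$ is a closed subspace for some $x^0\in C$. We give a short, self-contained proof which uses neither conjugate functions nor any maximality criterion. A single argument covers both alternatives, under a weaker common condition on $C$, and also gives their companion theorem on monotone bifunctions. An example in $\ell^1$ shows that the condition on $C$ cannot be omitted.

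**Key words:** Diagonal subdifferential, maximal monotone operator, equilibrium problem, sandwich theorem.

**Mathematics Subject Classification:** 47H05, 49J35, 90C47.

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ for all $x\in C$. Its *diagonal subdifferential* operators $R_f,S_f:X\to\mathcal P(X^*)$ have empty values outside $C$, and for $x\in C$ they are given by

$$R_f(x)=\{x^*\in X^*: f(y,x)\le\langle x-y,x^*\rangle\ \ \forall y\in C\},\tag{1}$$

$$S_f(x)=\{x^*\in X^*: f(x,y)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\}.\tag{2}$$

These sets are the subdifferentials at $x$ of $-f(\cdot,x)$ and $f(x,\cdot)$, both extended by $+\infty$ outside $C$. The zeros of $S_f$ are the solutions of the *equilibrium problem* [2], which asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. The theory of maximal monotone operators therefore applies to this problem whenever $S_f$ belongs to that class. As usual, an operator $T$ with graph $G(T)$ is *monotone* when $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in G(T)$, and *maximal monotone* when, in addition, no pair can be added to $G(T)$ without losing this property.

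Maximality of $R_f$ and $S_f$ was studied in reflexive spaces by Iusem [8] and, for monotone bifunctions, by Hadjisavvas and Khatibzadeh [7]. Write $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$. Iusem and Svaiter [9, Theorems 3 and 4] treated concave-convex and monotone bifunctions under the assumption that

$$X\text{ is reflexive, or }\operatorname{cone}(C-x^0)\text{ is a closed subspace for some }x^0\in C.\tag{3}$$

Boţ and Grad [3] obtained closely related results by essentially the same method.

Both papers associate with $f$ a convex function on $X\times X^*$, compute its conjugate, and leave the main work to a maximality criterion. In reflexive spaces this criterion is due to Burachik and Svaiter [4]. In general spaces it is due to Marques Alves and Svaiter [10]. The proof in [10] selects a plane by weak\* separation and transfers the function to that plane by partial minimization. It computes the conjugate of the new function through the Attouch–Brezis theorem on a product of four spaces, and then applies Fenchel duality a second time, followed by a compactness argument.

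We prove both theorems of [9] working only with real-valued convex functions on subsets of $X$. A sandwich argument gives a functional $x^*$, a compactness argument gives a point $x$, and testing against the pair $(x,x^*)$ gives maximality. No function on $X\times X^*$, conjugate, bidual, weak\* topology, duality mapping or fixed point theorem is involved. In place of (3) we assume:

**Q)** There is a closed reflexive subspace $E\subset X$ such that $\operatorname{cone}(C-E)$ is a closed subspace.

For any set $A$ and subspace $M$ we have $\operatorname{cone}(A+M)=\operatorname{cone}A+M$. Moreover, adding a finite-dimensional subspace to a closed (or reflexive) subspace keeps it closed (or reflexive). Hence (3) implies (Q), with $E=X$ or $E=\mathbb Rx^0$. For the same reason, *$E$ may be replaced in (Q) by $E+\mathbb Rv$, for any $v\in X$*. In particular, (Q) is invariant under translations of $C$.

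Several ingredients come from earlier work. Restricting to a small subspace that contains the direction to be tested is the idea of [10]. Detecting maximality by adding the squared norm goes back to Minty and Rockafellar, and doing so by minimax or separation arguments follows Simons [12] and Simons and Zălinescu [13]. What shortens the proof here is the auxiliary function (8). It yields a functional on the whole of $X$ before the point $x$ is chosen, so that nothing has to be transferred to a subspace and lifted back.

We close this section with our two tools. They are classical facts about convex functions, and we include their proofs. The first is a special case of the Attouch–Brezis theorem [1], proved with the customary sublinear functional (cf. [12]). The second is the theorem of Fan, Glicksberg and Hoffman [5], combined with weak compactness. From now on $q(x)=\frac12\|x\|^2$.

**Lemma 1.** *Let $F\subset X$ be a closed reflexive subspace such that $Y=\operatorname{cone}(C-F)$ is a closed subspace. Let $p:C\to\mathbb R$ be convex and lower semicontinuous, with $p\ge-q$ on $C\cap F$. Then there are $x^*\in X^*$ and $c\in\mathbb R$ such that*

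$$\langle y,x^*\rangle+c\le p(y)\quad\forall y\in C,\tag{4}$$

$$\langle z,x^*\rangle+c\ge-q(z)\quad\forall z\in F.\tag{5}$$

*Proof.* For $w\in Y$ let

$$s(w)=\inf\{\lambda[p(y)+q(z)]:\ \lambda>0,\ y\in C,\ z\in F,\ w=\lambda(y-z)\}<+\infty.$$

The function $s$ is positively homogeneous, and it is subadditive because $p$ and $q$ are convex. The hypothesis gives $s(0)=0$, so $s(w)+s(-w)\ge0$ and $s$ is finite. By the Hahn–Banach theorem there is a linear $\ell:Y\to\mathbb R$ with $\ell\le s$. Thus $\ell(y-z)\le p(y)+q(z)$ for all $y\in C$ and $z\in F$.

The convex sets

$$D_n=\{y\in C:p(y)\le n\}-\{z\in F:q(z)\le n\}$$

are closed, since the first term is weakly closed and the second is weakly compact. They increase to $C-F$, which contains $0$, so $Y=\bigcup_n nD_n$. By Baire's theorem some $D_n$ has interior in $Y$. As $\ell\le2n$ on $D_n$, the functional $\ell$ is continuous and extends to some $x^*\in X^*$. Now

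$$-q(z)-\langle z,x^*\rangle\le p(y)-\langle y,x^*\rangle\quad\forall y\in C,\ z\in F,$$

and we take for $c$ the supremum of the left-hand side. □

**Lemma 2.** *Let $K$ be a nonempty closed convex subset of a reflexive Banach space. Let $\Phi$ be a nonempty family of convex lower semicontinuous functions $K\to\mathbb R$ with bounded sublevel sets. If every finite convex combination of members of $\Phi$ has infimum at most $0$, then some $x\in K$ satisfies $\phi(x)\le0$ for all $\phi\in\Phi$.*

*Proof.* The sets $\{x\in K:\phi(x)\le\varepsilon\}$, with $\phi\in\Phi$ and $\varepsilon>0$, are weakly compact. If they have no common point, there are $\phi_1,\dots,\phi_m\in\Phi$ and $\varepsilon>0$ with $\max_i\phi_i>\varepsilon$ on $K$. Then the convex set

$$U=\{t\in\mathbb R^m:\text{ for some }x\in K,\ t_i\ge\phi_i(x)-\varepsilon\text{ for all }i\}$$

misses the origin, so there is $\lambda\ne0$ with $\sum_i\lambda_it_i\ge0$ on $U$. Since $U+\mathbb R^m_+\subset U$, we have $\lambda\ge0$, and we may assume $\sum_i\lambda_i=1$. Thus $\sum_i\lambda_i\phi_i\ge\varepsilon$ on $K$, contrary to the hypothesis. □

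## 2 Maximality of the diagonal subdifferentials when $f$ is concave-convex

We label the assumptions on $f:C\times C\to\mathbb R$ as in [9].

**A1)** For each $y\in C$, $f(\cdot,y)$ is concave and upper semicontinuous.

**A2)** For each $x\in C$, $f(x,\cdot)$ is convex and lower semicontinuous.

**A3)** $f$ vanishes on the diagonal of $C\times C$.

Put $\hat f(x,y)=-f(y,x)$. Passing from $f$ to $\hat f$ exchanges (A1) with (A2) and preserves (A3). By (1) and (2), $R_{\hat f}=S_f$ and $S_{\hat f}=R_f$.

The next proposition contains the whole maximality argument. The second bifunction $g$ will be $\hat f$ in this section, and $f$ itself in Section 3.

**Proposition 1.** *Assume (Q). Let $f,g:C\times C\to\mathbb R$ both satisfy (A2) and (A3), and suppose that*

$$f(y,x)+g(x,y)\le0\quad\forall x,y\in C.\tag{6}$$

*Then $R_f$ is maximal monotone.*

*Proof.* Monotonicity follows from the usual midpoint argument (cf. [11]). If $(x,x^*),(y,y^*)\in G(R_f)$ and $m=(x+y)/2$, then

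$$0=2f(m,m)\le f(m,x)+f(m,y)\le\langle x-m,x^*\rangle+\langle y-m,y^*\rangle=\tfrac12\langle x-y,x^*-y^*\rangle.$$

For maximality, let $(a,a^*)\in X\times X^*$ satisfy $\langle x-a,x^*-a^*\rangle\ge0$ for all $(x,x^*)\in G(R_f)$. Replace $C$ by $C-a$ and $f(x,y)$ by $f(x+a,y+a)-\langle y-x,a^*\rangle$, and change $g$ in the same way. This preserves the hypotheses and translates $G(R_f)$ by $-(a,a^*)$. We may therefore assume that $(a,a^*)=(0,0)$, so that

$$\langle x,x^*\rangle\ge0\quad\forall(x,x^*)\in G(R_f).\tag{7}$$

Fix an arbitrary $v\in C$. By (1), we must show that $0\in C$ and $f(v,0)\le0$. Let $F=E+\mathbb Rv$, with $E$ as in (Q), and let $K=C\cap F$. Then $v\in K$, and $F$ satisfies the assumptions of Lemma 1.

*Choice of $x^*$.* Define

$$p(y)=\sup_{x\in K}\,[g(x,y)-q(x)],\qquad y\in C.\tag{8}$$

By (A2), each $f(y,\cdot)$ has a continuous affine minorant, so $f(y,\cdot)+q$ is bounded below and has bounded sublevel sets. In view of (6), $p$ is therefore finite. It is a supremum of convex lower semicontinuous functions, and the choice $x=y$ shows that $p\ge-q$ on $K$. Lemma 1 provides $x^*$ and $c$ satisfying (4) and (5).

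*Choice of $x$.* For $y\in C$ define $\phi_y:K\to\mathbb R$ by

$$\phi_y(x)=f(y,x)+q(x)+\langle y,x^*\rangle+c.$$

Let $\bar y=\sum_i\lambda_iy_i$ be a convex combination of points of $C$. By (6) and the convexity of $g(x,\cdot)$, we have $\sum_i\lambda_if(y_i,x)\le-g(x,\bar y)$. Hence (8) and (4) give

$$\inf_K\sum_i\lambda_i\phi_{y_i}\le-p(\bar y)+\langle\bar y,x^*\rangle+c\le0.$$

Lemma 2 provides $x\in K$ with $\phi_y(x)\le0$ for all $y\in C$. Together with (5) at $z=x$, this gives

$$f(y,x)+\langle y,x^*\rangle\ \le\ -q(x)-c\ \le\ \langle x,x^*\rangle\qquad\forall y\in C.\tag{9}$$

*Conclusion.* The outer terms of (9) say that $(x,x^*)\in G(R_f)$. From (7), and from (9) with $y=x$, we get

$$q(x)+c\le-\langle x,x^*\rangle\le0.$$

But $c\ge0$, by (5) at $z=0$. Hence $x=0$ and $c=0$, and in particular $0\in C$. Now put $z=tv$ in (5), divide by $t>0$ and let $t\to0$, obtaining $\langle v,x^*\rangle\ge0$. Then (9) with $y=v$ gives $f(v,0)\le-\langle v,x^*\rangle\le0$. □

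To compare $R_f$ with $S_f$ we use Minty's segment argument, in the form found in [2, Lemma 3] and [3, Lemma 5].

**Proposition 2.** *If $f$ satisfies (A2) and (A3), and each $f(\cdot,y)$ is upper semicontinuous on the segments of $C$, then $G(R_f)\subset G(S_f)$.*

*Proof.* Let $x^*\in R_f(x)$, $y\in C$, and $z_t=x+t(y-x)$ with $0<t<1$. By convexity and (1),

$$0=f(z_t,z_t)\le(1-t)f(z_t,x)+tf(z_t,y)\le t(1-t)\langle x-y,x^*\rangle+tf(z_t,y).$$

Dividing by $t$ and letting $t\to0$, we obtain $f(x,y)\ge\langle y-x,x^*\rangle$. □

The following statement contains the main theorem of Iusem and Svaiter [9, Theorem 3].

**Theorem 1.** *Assume (3), or more generally (Q). If $f$ satisfies (A1), (A2) and (A3), then $R_f=S_f$, and this operator is maximal monotone.*

*Proof.* Proposition 1 with $g=\hat f$ shows that $R_f$ is maximal monotone. Proposition 2, applied to $f$ and to $\hat f$, gives both inclusions between $G(R_f)$ and $G(S_f)$. □

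## 3 Maximality of the diagonal subdifferentials when $f$ or $-f$ is monotone

We now drop the convexity or concavity requirement in one argument, and impose instead one of the following conditions.

**A4)** $f$ is *monotone*, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

**A5)** The bifunction $-f$ satisfies (A4).

The next result contains [9, Theorem 4].

**Theorem 2.** *Assume (3), or more generally (Q).*

*i) Under (A2), (A3) and (A4), $R_f$ is maximal monotone and $G(S_f)\subset G(R_f)$, so that $S_f$ is monotone. If also each $f(\cdot,y)$ is upper semicontinuous on segments, then $S_f=R_f$.*

*ii) Under (A1), (A3) and (A5), $S_f$ is maximal monotone and $G(R_f)\subset G(S_f)$, so that $R_f$ is monotone. If also each $f(x,\cdot)$ is lower semicontinuous on segments, then $R_f=S_f$.*

*Proof.* i) Proposition 1 applies with $g=f$. If $x^*\in S_f(x)$, then $f(y,x)\le-f(x,y)\le\langle x-y,x^*\rangle$ for all $y\in C$, so $x^*\in R_f(x)$. The last assertion follows from Proposition 2.

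ii) Apply (i) to $\hat f$. □

The equalities in Theorem 2 are not new under (3). They correspond to the conjecture at the end of [9], and follow from [3, Theorems 9 and 10].

Condition (Q) is strictly weaker than (3). In the nonreflexive space $X=\ell^2\times\ell^1$, let $C$ be the product of the nonnegative cone of $\ell^2$ and the closed unit ball of $\ell^1$. Then (Q) holds with $E=\ell^2\times\{0\}$. Since $C-C$ spans $X$, the set $\operatorname{cone}(C-x^0)$ can be a subspace only if it equals $X$. Baire's theorem excludes this, because $C$ has empty interior.

Finally, we show that (Q) cannot be deleted from either theorem. The example superposes rescaled copies of the kernel $\operatorname{sgn}(i-j)$, familiar from the game of naming the larger integer and from Gossez's operator [6]. Let $X=\ell^1(\mathbb N\times\mathbb N)$ and

$$C=\Big\{x\ge0:\ \sum_ix_{n,i}=4^{-n}\ \ \forall n\Big\},\qquad f(x,y)=\sum_n8^n\sum_{i,j}\operatorname{sgn}(i-j)\,x_{n,i}\,y_{n,j}.$$

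The set $C$ is nonempty, closed and convex. On $C\times C$ the $n$-th term of the series has absolute value at most $2^{-n}$, so $f$ is continuous. It is also affine in each argument and satisfies $f=\hat f$. Thus (A1)–(A5) all hold, and $R_f=S_f$.

Suppose that $x^*\in S_f(x)$, and fix $n$. Let $y^k\in C$ be obtained from $x$ by moving all the mass of row $n$ to the position $(n,k)$. Then $\|y^k-x\|\le2\cdot4^{-n}$. The other rows contribute nothing to $f(x,y^k)$, by skew symmetry, so

$$f(x,y^k)=2^n\sum_i\operatorname{sgn}(i-k)\,x_{n,i}\ \longrightarrow\ -2^{-n}\qquad(k\to\infty).$$

By (2), $2^{-n}\le2\cdot4^{-n}\|x^*\|$. Hence $\|x^*\|\ge2^{n-1}$ for every $n$, which is impossible. Both operators therefore have empty graph, and neither is maximal monotone.
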